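\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\cs}{c_{\mathrm{sc}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}
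\DeclareMathOperator{\sw}{sw}

\title[Lower bounds of cg-type for neural networks]{Lower bounds of cg-type on the depth and size of neural networks for linear systems with many entries per row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove lower bounds for ReLU networks that approximate $(A,r)\mapsto A^{-1}r$ uniformly to accuracy $\epsilon$, where $A\in\R^{n\times n}$ is symmetric with spectrum in $[\lambda,\kappa\lambda]$, $\lambda>0$, and has a prescribed pattern of $\eta$ entries, and $\norm{r}_2\le\lambda$. Weights and fan-in are arbitrary. D\"orich, Maier, and Ullmer built such networks from $m\sim\sqrt\kappa\log(1/\epsilon)$ steps of a cg-type iteration. We show that $m$ is a threshold for the depth. For fixed $\kappa$, $\epsilon$, $\gamma>0$ and every pattern with $\eta\ge n^{1+\gamma}$, there is a network with $m$ layers and $\cO(\eta\log^2n)$ neurons, whereas $L\le m-2\sqrt\kappa-3$ layers require $\eta\,n^{\gamma/(2L)-o(1)}$ neurons. Without skip connections, the factor $m$ is also needed in the size. For dense matrices, $\kappa\ge16$, $\epsilon$ below an absolute constant, and $n\ge\exp(Cm^2)$, the least number of weights at any depth lies between constant multiples of $\eta m$ and $\eta m\log\log n$.
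\end{abstract}

\maketitle

\section{Introduction}

We ask how deep and how large a ReLU network has to be in order to solve
\begin{equation}\label{eq:system}
Ax=r
\end{equation}
to accuracy $\epsilon$ for all symmetric positive definite matrices $A\in\R^{n\times n}$ with a given sparsity pattern and given spectral bounds. Both $A$ and $r$ are inputs. D\"orich, Maier, and Ullmer~\cite{DMU26} obtained upper bounds by emulating the Chebyshev polynomial from the convergence proof of the conjugate gradient (cg) method. If the pattern has $\eta$ entries and the spectral bounds have ratio $\kappa$, their network performs $m\sim\sqrt\kappa\log(1/\epsilon)$ steps. Up to logarithmic factors, it has $m$ layers and $\eta m$ weights. However, a network is under no obligation to iterate. The purpose of this paper is to decide whether $m$ belongs to the construction or to the problem.

On the constructive side, the inversion networks of~\cite{KPRS22} have a depth that is only polylogarithmic in $m$, but their size is cubic in $n$. The exponent was reduced to $\log_27$ in~\cite{RBP26}. Emulations of multigrid and Richardson iterations for elliptic problems can be found in~\cite{HGE23,MS24}. Lower bounds of order $m$ are known for algorithms that access $A$ only through matrix-vector products, see~\cite{NY83} for deterministic and~\cite{BHSW20,DEM26} for randomized algorithms. For low-rank recovery, \cite{KW23} bounds the number of rounds when a subquadratic number of general linear measurements is taken. These results rely on the algorithm having incomplete information on $A$. They do not apply to a network, which receives all of $A$ in its first layer and may have more neurons per layer than $A$ has entries.

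For ReLU networks, the usual lower bounds for smooth targets count linear pieces~\cite{Tel16,Yar17,SS17}, and they become strong only as $\epsilon\to0$. Recent depth separations concern specially designed targets~\cite{Saf26b} or exact computation~\cite{KM26,Saf26a}. Closest in form to our result is Safran's superlinear width bound for computing the maximum exactly~\cite{Saf26a}. We are not aware of an earlier lower bound of order $m$ for unrestricted ReLU networks solving~\eqref{eq:system}.

We show that, for fixed $\kappa$ and $\epsilon$ and every pattern with $\eta\ge n^{1+\gamma}$, the least depth at which $\eta\,n^{o(1)}$ neurons suffice lies between $m-2\sqrt\kappa-3$ and $m$. Here $m$ is precisely the iteration number of~\cite{DMU26}. Thus the optimal convergence rate per layer of networks of almost linear size is the cg rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The lower bound allows arbitrary real weights, arbitrary fan-in, and skip connections. For networks without skip connections, as used in~\cite{DMU26}, we further show that a constant multiple of $\eta m$ weights is necessary at any depth, provided that $\kappa\ge16$, $\epsilon$ is small enough, and the rows are long enough. In that regime we give a construction that is optimal up to a factor $\log\log n$.

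The results concern matrices that are large compared to $\kappa$ and $1/\epsilon$. To reach the full value $m$, the number of entries per row has to be at least exponential in $m$. We make no optimality claim for rows of bounded length or for condition numbers that grow like a power of $n$.

The proof hides a tridiagonal matrix, the classical hard instance for Krylov methods, in a basis of random sign vectors. We then pass through the network layer by layer and add perturbations to $A$. Their spectral norm is tiny, but their entries are much larger than those of the hidden matrix. They move most neurons so far from their kink that the distant part of the hidden matrix cannot switch them. The few remaining neurons are kept constant by linear constraints. As a result, each layer uncovers only one further basis vector. Simplifying one layer at a time is a standard strategy, see~\cite{IPS97,Saf26a}. Taking Gaussian steps orthogonal to nearly tight constraints is an idea from~\cite{LM15}, and we treat general patterns with a reweighting lemma from~\cite{CLM15}.

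\subsection*{Outline of the paper}
Section~\ref{sec:notation} fixes the setting and recalls the upper bound of~\cite{DMU26}. Section~\ref{sec:results} contains the main results and their consequences for specific patterns. The hard inputs are constructed in Section~\ref{sec:preps} and used in Sections~\ref{sec:depth} and~\ref{sec:size} to prove the two lower bounds. Section~\ref{sec:upper} provides the upper bounds, and Section~\ref{sec:ext} lists open questions.

\section{Notation}\label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $\circ$ for the entrywise product, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The letter $C$ denotes positive absolute constants that may change from line to line.

Let $n\ge4$. A \emph{pattern} is a symmetric subset of $\{1,\dots,n\}^2$ that contains the diagonal. Its cardinality is $\eta$, and $\cS$ is the space of matrices that vanish outside of it. For $0<\lambda<\Lambda$, let $\Sigma^{\lambda,\Lambda}$ be the set of symmetric matrices with spectrum in $[\lambda,\Lambda]$. We set $\kappa=\Lambda/\lambda$, fix $\epsilon\in(0,1)$ and a scaling constant $\cs\in[1,\kappa]$, and define
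\begin{equation}\label{eq:params}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
m=\Bigl\lceil\frac{\ln(4\cs/\epsilon)}{|\ln\rho|}\Bigr\rceil,\qquad
K=\frac{\kappa\,\cs}{\epsilon}\log_2\eta .
\end{equation}
The number $m$ is called $m_{\mathrm{cg}}$ in~\cite{DMU26}. We will use
\begin{equation}\label{eq:rho}
\frac{2}{\sqrt\kappa}\le|\ln\rho|\le\frac{2}{\sqrt\kappa-1},\qquad
\rho^m\le\frac{\epsilon}{4\cs}\le\frac14 .
\end{equation}

\begin{definition}
Let $\varrho(x)=\max\{0,x\}$. A \emph{network} $\Phi$ with $\fL(\Phi)=L$ layers maps an input $\mathrm x_0$ to $\Phi(\mathrm x_0)=\mathrm z_L$, where
\[
\mathrm z_\ell=W_\ell\mathrm x_{\ell-1}+b_\ell\in\R^{N_\ell},\qquad \mathrm x_\ell=\varrho(\mathrm z_\ell).
\]
The entries of $\mathrm z_\ell$ are the \emph{pre-activations} of the neurons in layer $\ell$. We denote by $\fN(\Phi)=N_1+\dots+N_{L-1}$ the number of hidden neurons and by $\fM(\Phi)$ the number of weights, i.e., of non-zero entries of all $W_\ell$ and $b_\ell$. In a network \emph{with skip connections}, $\mathrm z_\ell$ may be any affine function of $\mathrm x_0,\dots,\mathrm x_{\ell-1}$. Networks have no skip connections unless this is stated.
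\end{definition}

A hidden neuron with zero bias and no incoming weight can be deleted. Hence the lower bounds on $\fN$ below are also lower bounds on $\fM$.

\begin{definition}
A network $\Phi$ whose input consists of the $\eta$ entries of $A\in\cS$ and of $r\in\R^n$ is an \emph{$\epsilon$-solver} if
\[
\norm{A^{-1}r-\Phi(A,r)}\le\epsilon
\qquad\text{for all }A\in\cS\cap\Sigma^{\lambda,\Lambda}\text{ and }\norm r\le\cs\lambda .
\]
\end{definition}

Our point of comparison is the following result.

\begin{theorem}[{cg-type network, \cite[Sec.~3]{DMU26}}]\label{thm:DMU}
There is an $\epsilon$-solver $\Phi$ with
\[
\fL(\Phi)=\cO\bigl(m\log_2(nm/\epsilon)\bigr),\qquad
\fM(\Phi)=\cO\bigl(\eta\,m\log_2(nm/\epsilon)\bigr).
\]
\end{theorem}

\section{Main results}\label{sec:results}

\subsection{Abstract results}
The three theorems below hold for every pattern. The lower bounds are informative when the average row length $\eta/n$ exceeds a suitable power of $K$.

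\subsubsection*{Depth}
A network that converges faster per layer than the cg method does per step pays for it with a power of the row length.

\begin{theorem}[Lower bound for shallow networks]\label{thm:depth}
Let $\Phi$ be an $\epsilon$-solver with $L$ layers, possibly with skip connections. If $\rho^{L+2}\ge6\epsilon/\cs$, then
\[
\fN(\Phi)+\eta>K^{-32}\,\eta\,\Bigl(\frac\eta n\Bigr)^{1/(2L)} .
\]
In particular, this holds whenever $L\le m-2\sqrt\kappa-3$.
\end{theorem}

The proof is given in Section~\ref{sec:depth}.

\subsubsection*{Size}
The second result makes no assumption on the depth. It involves
\[
\beta=\min\{\log_2\eta,\;n^2/\eta\}\ge1,
\]
which equals $1$ for the dense pattern.

\begin{theorem}[Lower bound at any depth]\label{thm:size}
Let $\kappa\ge16$. Every $\epsilon$-solver $\Phi$ without skip connections satisfies
\[
\fN(\Phi)\ge\frac{\eta}{32}\left\lfloor\min\Bigl\{\frac{\sqrt\kappa}{16}\ln\frac{\cs}{2^{18}\beta\epsilon},\;\frac{\ln(\eta/n)}{66\ln K}\Bigr\}\right\rfloor .
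\]
\end{theorem}

The proof is given in Section~\ref{sec:size}.

\subsubsection*{Upper bounds}
Theorem~\ref{thm:DMU} carries a factor $\log n$ in both depth and size. This is too much to show that the lower bounds are sharp, so we improve it.

\begin{theorem}[Improved constructions]\label{thm:upper}\leavevmode
\begin{itemize}
\item[(i)] There is an $\epsilon$-solver with
\[
\fL(\Phi)\le m,\qquad \fN(\Phi)\le C\,\eta\,\frac{\cs m^3}{\epsilon}\log_2^2\frac{n\,\cs m}{\epsilon}.
\]
With at most $2m$ layers, the same bound can be achieved for $\fM(\Phi)$.
\item[(ii)] If $\kappa\ge16$, there is an $\epsilon$-solver with
\[
\fM(\Phi)\le C\,m\,(\log_2m+\log_2\log_2n)\,(\eta+n\log_2m).
\]
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:upper}.

\subsection{Application to specific patterns}

\subsubsection*{Band matrices and other patterns with long rows}
Theorems~\ref{thm:depth} and~\ref{thm:upper}(i) immediately give a threshold for the depth.

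\begin{corollary}\label{cor:depth}
Fix $\kappa$, $\cs$, $\epsilon$, and $\gamma>0$, and consider patterns with $\eta\ge n^{1+\gamma}$ as $n\to\infty$. There are $\epsilon$-solvers with at most $m$ layers and $\cO(\eta\log^2n)$ hidden neurons. Every $\epsilon$-solver with $L\le m-2\sqrt\kappa-3$ layers has at least $\eta\,n^{\gamma/(2L)-o(1)}$ hidden neurons, even if skip connections are allowed.
\end{corollary}

The gap $2\sqrt\kappa+3$ does not depend on $\epsilon$, so the threshold is $(1+o(1))m$ as $\epsilon\to0$. The corollary covers the band patterns with $\eta\sim n^{3/2}$ and $\eta\sim n^{5/3}$ from~\cite[Sec.~3.2]{DMU26}, with $\kappa$ kept fixed. For such patterns and large $m/\sqrt\kappa$, no network with the size bound of Theorem~\ref{thm:DMU} can have substantially fewer than $m$ layers.

\begin{corollary}\label{cor:size}
Let $\kappa\ge16$, $\epsilon\le2^{-36}\beta^{-2}\cs$, and $\eta/n\ge K^{66m}$. Then the least number $M_*$ of weights of an $\epsilon$-solver without skip connections satisfies
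\[
C^{-1}\eta\,m\le M_*\le C\,\eta\,m\log_2\log_2n .
\]
\end{corollary}

\begin{proof}
The first term in the minimum of Theorem~\ref{thm:size} is at least $\frac{1}{32}\sqrt\kappa\ln(\cs/\epsilon)$. This number is at least $3$ and, by~\eqref{eq:rho}, at least $m/C$. The second term is at least $m$. The upper bound follows from Theorem~\ref{thm:upper}(ii), since $n\ge\eta/n\ge2^m$.
\end{proof}

\subsubsection*{Dense matrices}
Let $\eta=n^2$, $\kappa\ge16$, and $\epsilon\le2^{-36}\cs$. Then $\ln K\le Cm+\ln\ln n$, so Corollary~\ref{cor:size} applies as soon as $\ln n\ge Cm^2$. For the smallest such $n$, it gives
\[
C^{-1}\eta\,m\le M_*\le C\,\eta\,m\log_2m .
\]
Thus the number of weights per matrix entry is $\sqrt\kappa\log(\cs/\epsilon)$, up to a factor that is logarithmic in this quantity.

\subsubsection*{Patterns with $\eta=\cO(n)$}
Take a dense block of order $n'=\lfloor\sqrt n\rfloor$ and complete it by a diagonal, so that $\eta\le2n$. In a solver for this pattern, fix the additional diagonal entries to $\lambda$, fix the additional entries of $r$ to zero, and discard the additional outputs. This yields a solver for dense matrices of order $n'$ with the same hidden neurons. As $(n')^2\ge\eta/8$, both lower bounds for dense matrices carry over, with $n'$ in place of $n$. Linear sparsity alone therefore does not remove the dependence on $m$.

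\section{Preliminaries for the proofs}\label{sec:preps}

In this section, we construct inputs on which the first layers of a given network act in an affine way. We rely on four known facts.

\begin{lemma}\label{lem:tools}\leavevmode
\begin{itemize}
\item[(i)] \textup{(Hypercontractivity, \cite[Thm.~9.21]{ODo14}.)} If $f$ is a polynomial of degree at most two in independent uniform signs and $p\ge2$, then $(\Ex|f|^p)^{1/p}\le(p-1)(\Ex f^2)^{1/2}$.
\item[(ii)] \textup{(Matrix series, \cite[Thm.~1.5]{Tro12}.)} Let $Z=\sum_i\gamma_iM_i$, where the $\gamma_i$ are independent uniform signs or independent standard Gaussians and the $M_i$ are fixed matrices with at most $n$ rows and columns. If $\norm{\sum_iM_iM_i^\top}$ and $\norm{\sum_iM_i^\top M_i}$ are at most $\varsigma^2$, then $\Prob(\norm Z\ge t)\le2n\exp(-t^2/(2\varsigma^2))$ for $t\ge0$.
\item[(iii)] \textup{(Cotlar--Stein, \cite[Ch.~VII, \S2]{Ste93}.)} Let $Z_t$ be finitely many matrices. If $\sum_t\norm{Z_s^\top Z_t}^{1/2}\le a$ and $\sum_t\norm{Z_sZ_t^\top}^{1/2}\le a$ for all $s$, then $\norm{\sum_tZ_t}\le a$.
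\item[(iv)] \textup{(Reweighting, \cite[Lem.~1]{CLM15}.)} Let $W\subset\R^D$ be a subspace and $\alpha>0$. There is a vector $w\in[0,1]^D$ with at most $(\dim W)/\alpha$ entries different from $1$ such that all diagonal entries of the orthogonal projection onto $\diag(w)W$ are at most $\alpha$.
\end{itemize}
\end{lemma}

\subsection{Standing assumptions}
For the rest of the section, we fix a network $\Phi$ with $L$ layers and input $(A,r)$, possibly with skip connections, and an integer $0\le k\le\min\{L,m\}-1$. We set $N=N_1+\dots+N_k$ and assume that
\begin{equation}\label{eq:H}
R^{2k+2}\le\frac\eta n,\qquad\text{where }R=K^{32}\Bigl(1+\frac N\eta\Bigr).
\end{equation}
We also fix an interval $[\lambda_0,\Lambda_0]=[\mu-\nu,\mu+\nu]\subset[\lambda,\Lambda]$ with $\nu>0$. Let $\kappa_0=\Lambda_0/\lambda_0$, and let $\rho_0\le\rho$ be the corresponding rate from~\eqref{eq:params}.

By~\eqref{eq:H}, we have $\eta\ge K^{64}\ge(\log_2\eta)^{64}$. Starting from $\log_2\eta\ge2$ and using this twice gives $\log_2\eta\ge384$. Moreover, \eqref{eq:rho} implies $m\le3\kappa\cs/\epsilon$. Hence
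\begin{equation}\label{eq:sizes}
384\le\log_2\eta\le K\le\eta^{1/64},\qquad N\le\eta^{3/2},\qquad 8m+1\le K .
\end{equation}
Lemma~\ref{lem:tools}(i) with $p=6\ln\eta$ and Markov's inequality yield
\begin{equation}\label{eq:chaos}
\Prob\bigl(|f|>12\log_2\eta\,(\Ex f^2)^{1/2}\bigr)\le\eta^{-6},
\qquad\text{and }12\log_2\eta\le K^2 .
\end{equation}
From Lemma~\ref{lem:tools}(ii) and an integration of the tail, we obtain
\begin{equation}\label{eq:series}
\Prob(\norm Z>K\varsigma)\le\eta^{-6},\qquad
\Ex\norm Z\le\bigl(\sqrt{2\ln(2n)}+1\bigr)\varsigma\le K\varsigma/4 .
\end{equation}

\subsection{The graph of the pattern}
The off-diagonal part of the pattern is a graph with $(\eta-n)/2\ge\eta/4$ edges. Set $d=\eta/(8n)$ and repeatedly delete vertices of degree less than $d$. This removes at most $\eta/8$ edges. Let $E$ be the set of remaining edges, $D=|E|$, and $d_i$ the degree of the vertex $i$ in $E$. Then
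\begin{equation}\label{eq:d}
\eta/8\le D\le\eta/2,\qquad d_i=0\ \text{ or }\ d_i\ge d,\qquad \sqrt d\ge K^{31}R^k ,
\end{equation}
where the last bound follows from~\eqref{eq:H}. For $y\in\R^E$, we define a symmetric matrix $\cB(y)\in\cS$ by
\[
\cB(y)_{ij}=\frac{y_{\{i,j\}}}{\sqrt{d_id_j}}\qquad\text{for }\{i,j\}\in E,
\]
all other entries being zero. Let $u\in\R^n$ be the unit vector with $u_i=\sqrt{d_i/(2D)}$.

\begin{lemma}\label{lem:graph}
Let $y\in\R^E$ and $w\in[0,1]^E$.
\begin{itemize}
\item[(i)] $\norm{\cB(y)}\le\norm y_\infty$.
\item[(ii)] The columns of $\cB(w)$ have norm at most $d^{-1/2}$, and $\norm u_\infty\le d^{-1/2}$.
\item[(iii)] $\norm{\cB(w)u-u}^2\le|\{e:w_e\ne1\}|/D$.
\item[(iv)] For a standard Gaussian vector $g\in\R^E$ and a subspace $V\subset\R^E$, we have $\Ex\norm{\cB(\Pi_Vg)}\le K/(4\sqrt d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $|x^\top\cB(y)x|\le\norm y_\infty\sum_{\{i,j\}\in E}(x_i^2/d_i+x_j^2/d_j)$. For (ii), a sum over the neighbors $j$ of $i$ gives $\sum_j(d_id_j)^{-1}\le1/d$ and $2D\ge\sum_jd_j\ge d_id$.

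For (iii), let $\delta_i\in[0,1]$ be the mean of $1-w_e$ over the edges at $i$, with $\delta_i=0$ if there are none. Then $(u-\cB(w)u)_i=u_i\delta_i$, and $\sum_iu_i^2\delta_i^2\le\sum_iu_i^2\delta_i=D^{-1}\sum_e(1-w_e)$.

For (iv), Jensen's inequality and $\Pi_Vg=\Ex[g\mid\Pi_Vg]$ reduce the claim to $V=\R^E$. The squares of the coefficients of the Gaussian series $\cB(g)$ sum to a diagonal matrix with entries $\sum_j(d_id_j)^{-1}\le1/d$, so~\eqref{eq:series} applies.
\end{proof}

\subsection{The tridiagonal model problem}
Vectors of the model problem are indexed by $t\in\{-4m,\dots,4m\}$. For signs $\sigma=(\sigma_t)_{-4m<t\le4m}$, let $J_\sigma$ be the symmetric tridiagonal matrix with zero diagonal and $(J_\sigma)_{t-1,t}=\sigma_t/2$. Let $b$ be the unit vector whose entries are a positive multiple of $\rho_0^{|t|}$ for $-2m\le t\le0$ and zero otherwise. We set
\[
X^\sigma=\lambda_0(\mu I-\nu J_\sigma)^{-1}b,\qquad X=X^{\mathbf 1},
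\]
where $\mathbf 1=(1,\dots,1)$. Since $\norm{J_\sigma}\le1$, we have $\norm{X^\sigma}\le1$. We call $\sigma$ \emph{admissible} if $\sigma_t=1$ for all $t\le k+1$. For such $\sigma$, conjugation with a diagonal sign matrix shows that
\begin{equation}\label{eq:flip}
X^\sigma_t=X_t\prod_{s\le t}\sigma_s .
\end{equation}
Let $X_{\ge j}$ be the vector obtained from $X$ by setting the entries with $t<j$ to zero.

\begin{lemma}\label{lem:tail}
For $0\le j\le m$, we have $\norm{X_{\ge j}}\ge\rho_0^j/5$.
\end{lemma}

\begin{proof}
We have $\mu=\frac\nu2(\rho_0^{-1}+\rho_0)$ and $\sqrt{\lambda_0\Lambda_0}=\frac\nu2(\rho_0^{-1}-\rho_0)$. Solving the three-term recurrence gives, for $s\le t$,
\[
\bigl((\mu I-\nu J_{\mathbf 1})^{-1}\bigr)_{st}
=\frac{\rho_0^{t-s}}{\sqrt{\lambda_0\Lambda_0}}\,
\frac{\bigl(1-\rho_0^{2(4m+1+s)}\bigr)\bigl(1-\rho_0^{2(4m+1-t)}\bigr)}{1-\rho_0^{4(4m+1)}} .
\]
As $\rho_0^m\le1/4$, the last fraction is at least $0.99$ for $|s|,|t|\le2m$. Therefore
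\[
\norm{X_{\ge j}}\ge\frac{0.99}{\sqrt{\kappa_0}}
\Bigl(\sum_{s=0}^{2m}\rho_0^{2s}\Bigr)^{1/2}\Bigl(\sum_{t=j}^{2m}\rho_0^{2t}\Bigr)^{1/2}
\ge0.99\cdot\frac{15}{16}\cdot\frac{\rho_0^j}{\sqrt{\kappa_0}\,(1-\rho_0^2)} .
\]
The claim follows from $\sqrt{\kappa_0}(1-\rho_0^2)=4\kappa_0/(\sqrt{\kappa_0}+1)^2\le4$.
\end{proof}

\subsection{Hiding the model problem}
Let $\xi_{-4m},\dots,\xi_{4m}\in\{\pm1\}^n$ be independent and uniformly distributed. An object is \emph{known at time $t$} if it is a function of $(\xi_s)_{s\le t}$. All choices below are made as functions of the data that enter them. Let $\cU$ be the matrix whose columns are the unit vectors $v_t=\xi_t\circ u$. We use the inputs
\begin{equation}\label{eq:input}
A(y)=\mu I-\frac{\nu}{1+K^{-4}}\,\cB(y),\quad y\in\R^E,
\qquad r=\frac{\cs\lambda}{1+K^{-3}}\,\cU b .
\end{equation}
Note that $r$ is known at time $0$. For $\xi,\xi'\in\R^n$, define $q(\xi,\xi')\in\R^E$ by
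\[
q(\xi,\xi')_{\{i,j\}}=\tfrac12(\xi_i\xi'_j+\xi_j\xi'_i),
\]
and set $q_t=q(\xi_{t-1},\xi_t)$. The vector $q_t$ will couple $v_{t-1}$ to $v_t$. It is independent of everything known at time $t-2$ and satisfies $\Ex\,q_tq_t^\top=\frac12I$.

We are going to construct subspaces $\R^E=V_0\supset V_1\supset\dots\supset V_k$, where $V_\ell$ is known at time $\ell$. We put $V_t=\R^E$ for $t<0$ and $V_t=V_k$ for $t>k$. As soon as $V_{t-2}$ is available, we apply Lemma~\ref{lem:tools}(iv) with $W=V_{t-2}^\perp$ and $\alpha=K^{-16}$. This gives a vector $w_t$ and the orthogonal projection $P_t$ onto $\diag(w_t)V_{t-2}^\perp$. We define
\begin{equation}\label{eq:link}
\tilde q_t=Q_tq_t,\qquad Q_t=\diag(w_t)(I-P_t).
\end{equation}
Then $w_t$, $P_t$, and $Q_t$ are known at time $t-2$, and $\norm{Q_t}\le1$. Since $Q_t^\top$ vanishes on $V_{t-2}^\perp$, the range of $Q_t$ lies in $V_{t-2}$.

\subsubsection*{The recursion}
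Set $y_0=\sum_{t\le0}\tilde q_t$ and $\tau_\ell=KR^{k+1-\ell}$ for $1\le\ell\le k+1$. Every neuron in the layers $1,\dots,k$ will receive a \emph{substitute} for its output, which is an affine function of $y$. Once the layers before $\ell$ have their substitutes, we insert these and the input $(A(y),r)$ into the pre-activation of a neuron $p$ in layer $\ell$. This defines an affine function $f_p$ on $\R^E$, whose gradient we denote by $a_p$. We maintain the following property for $1\le\ell\le k+1$:
\begin{equation}\label{eq:known}
\text{for $p$ in layer $\ell$, $a_p$ is known at time $\ell-1$, and $f_p$ at time $\ell$.}
\end{equation}
It clearly holds for $\ell=1$.

Now let $1\le\ell\le k$. For $p$ in layer $\ell$, we set $\omega_p=\norm{\Pi_{V_{\ell-1}}a_p}$. We choose a vector $g_\ell\in V_{\ell-1}$, known at time $\ell$, and put
\[
y_\ell=y_{\ell-1}+\tilde q_\ell+g_\ell .
\]
A neuron $p$ in layer $\ell$ is called \emph{frozen} if $|f_p(y_\ell)|\le K^3\tau_{\ell+1}\omega_p$. We require that
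\begin{itemize}
\item[(a)] $\norm{\cB(g_\ell)}\le K^{-6}$,
\item[(b)] $|\ip{a_p}{g_\ell}|\le K^2\tau_\ell\,\omega_p$ for all $p$ in the layers before $\ell$,
\item[(c)] at most $4K^3N_\ell/R$ neurons of layer $\ell$ with $\omega_p>0$ are frozen.
\end{itemize}
To see that such a vector exists, fix $(\xi_s)_{s\le\ell}$ and try $g_\ell=\tau_\ell\Pi_{V_{\ell-1}}g$ with a standard Gaussian vector $g$. Lemma~\ref{lem:graph}(iv) and~\eqref{eq:d} give $\Ex\norm{\cB(g_\ell)}\le K^{-6}/4$, so (a) fails with probability at most $1/4$. The variables in (b) are centered Gaussians with standard deviation at most $\tau_\ell\omega_p$, so (b) fails with probability at most $2N\exp(-K^4/2)\le1/4$. For $p$ in layer $\ell$ with $\omega_p>0$, the variable $f_p(y_\ell)$ is Gaussian with standard deviation $\tau_\ell\omega_p$. Hence $p$ is frozen with probability at most $K^3\tau_{\ell+1}/\tau_\ell=K^3/R$, and (c) fails with probability at most $1/4$. Thus a suitable $g_\ell$ exists for every value of $(\xi_s)_{s\le\ell}$. We fix one, so that the signs remain the only source of randomness.

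We complete the step by setting
\[
V_\ell=\{z\in V_{\ell-1}:\ip{a_p}{z}=0\text{ for all frozen $p$ in layer $\ell$}\}
\]
and by giving the neuron $p$ in layer $\ell$ the substitute
\[
y\mapsto\begin{cases}
\varrho\bigl(f_p(y_\ell+\tilde q_{\ell+1})\bigr)&\text{if $p$ is frozen},\\
f_p(y)&\text{if $p$ is not frozen and }f_p(y_\ell)>0,\\
0&\text{otherwise}.
\end{cases}
\]
The space $V_\ell$ and the case distinction are known at time $\ell$. The first substitute is only known at time $\ell+1$, but it is constant in $y$ and does not enter any gradient. This proves~\eqref{eq:known} for layer $\ell+1$, and it is the reason why one layer costs only one time step.

Frozen neurons with $\omega_p=0$ impose no constraint. Hence (c) and~\eqref{eq:d} give
\begin{equation}\label{eq:codim}
\codim V_k\le4K^3N/R\le4K^{-29}\eta\le K^{-28}D .
\end{equation}

\subsection{Properties of the construction}
Let $\Xi_t=\diag(\xi_t)$, $B_t=\cB(w_t)$, and $Z_t=\Xi_tB_t\Xi_{t-1}$. Then $\norm{Z_t}=\norm{B_t}\le1$ and $\cB(w_t\circ q_t)=\frac12(Z_t+Z_t^\top)$.

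\begin{lemma}\label{lem:good}
There is an event $\cG$ of probability at least $1-\eta^{-4}$ on which the following bounds hold for all indices for which the terms are defined.
\begin{itemize}
\item[(i)] $|\ip{a_p}{\tilde q_t}|\le K^2\omega_p$ for $p$ in layer $\ell\le k$ and $t\ge\ell+1$.
\item[(ii)] $\norm{\tilde q_t-w_t\circ q_t}_\infty\le K^{-6}$.
\item[(iii)] For $s\ne t$, each of $\norm{Z_s^\top Z_t}$, $\norm{Z_sZ_t^\top}$, $\norm{Z_t^\top v_s}$, $\norm{Z_{t+1}v_s}$, and $|\ip{v_s}{v_t}|$ is at most $K^{-12}$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), we have $\ip{a_p}{\tilde q_t}=\ip{Q_t^\top a_p}{q_t}$. By~\eqref{eq:known}, the vector $Q_t^\top a_p$ is known at time $t-2$. Its norm is at most $\omega_p$, because $Q_t$ is a contraction with range in $V_{t-2}\subset V_{\ell-1}$. In (ii), an entry of the difference is bounded in modulus by the corresponding entry of $P_tq_t$, and the rows of the projection $P_t$ have norm at most $K^{-8}$. In both cases we condition on $(\xi_s)_{s\le t-2}$ and apply~\eqref{eq:chaos}.

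For the first two terms in (iii), we may assume $s<t$. They equal
\[
\norm{B_s\Xi_s\Xi_tB_t}\qquad\text{and}\qquad\norm{B_s\Xi_{s-1}\Xi_{t-1}B_t}.
\]
Since $B_s$ and $B_t$ are known at time $t-2$, conditioning on the earlier signs turns these matrices into series in the entries of $\xi_t$ and $\xi_{t-1}$, respectively. The coefficients are $\pm(B_se_i)(B_te_i)^\top$, where $e_i$ is the $i$th coordinate vector. The next two terms equal $\norm{B\,\Xi_t\Xi_su}$ with $B\in\{B_t,B_{t+1}\}$. Here $\xi_t$ is independent of $(B,\xi_s)$, and the coefficients are $\pm u_iBe_i$. The last term has coefficients $\pm u_i^2$. In all five cases, Lemma~\ref{lem:graph}(i) and (ii) allow us to use~\eqref{eq:series} with $\varsigma=d^{-1/2}$, and $K\varsigma\le K^{-12}$ by~\eqref{eq:d}.

In total, there are at most $KN+KD+5K^2\le\eta^2$ inequalities, and each fails with probability at most $\eta^{-6}$.
\end{proof}

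For admissible $\sigma$, we define
\begin{equation}\label{eq:ysigma}
y^\sigma=y_k+\sum_{t>k}\sigma_t\tilde q_t=\sum_t\sigma_t\tilde q_t+\sum_{\ell=1}^kg_\ell .
\end{equation}
The next two lemmas describe the network and the exact solution at these points.

\begin{lemma}[linearization]\label{lem:linear}
Assume that $\cG$ occurs. Let $\sigma$ be admissible, and let $z\in V_k$ satisfy $|\ip{a_p}z|\le K^2\omega_p$ for all $p$ in the layers $1,\dots,k$. Put $y=y^\sigma+z$. On the input $(A(y),r)$, every neuron $p$ in the layers $1,\dots,k+1$ has the pre-activation $f_p(y)$.
\end{lemma}

\begin{proof}
By induction over the layers, it suffices to show that $\varrho(f_p(y))$ equals the substitute of $p$ at $y$ for every $p$ in a layer $\ell\le k$. Since $\sigma_{\ell+1}=1$, we have
\[
y-y_\ell=\tilde q_{\ell+1}+\Bigl(\sum_{t\ge\ell+2}\sigma_t\tilde q_t+\sum_{\ell'=\ell+1}^kg_{\ell'}+z\Bigr),
\]
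and the term in parentheses lies in $V_\ell$. If $p$ is frozen, this gives $f_p(y)=f_p(y_\ell+\tilde q_{\ell+1})$, as required. Otherwise, Lemma~\ref{lem:good}(i), property (b), and $4m+1\le K\le\tau_{\ell+1}$ yield
\[
|f_p(y)-f_p(y_\ell)|\le K^2\omega_p\Bigl(4m+1+\sum_{\ell'=\ell+1}^k\tau_{\ell'}\Bigr)
\le3K^2\tau_{\ell+1}\omega_p<|f_p(y_\ell)| .
\]
Hence $f_p(y)$ and $f_p(y_\ell)$ have the same sign.
\end{proof}

\begin{lemma}[embedding]\label{lem:embed}
Assume that $\cG$ occurs, and let $\sigma$ be admissible. Then $\norm{\cU^\top\cU-I}\le K^{-3}$, $\norm r\le\cs\lambda$, $A(y^\sigma)\in\cS\cap\Sigma^{\lambda_0,\Lambda_0}$, and
\[
\Bigl\lVert A(y^\sigma)^{-1}r-\frac{\cs\lambda}{\lambda_0}\,\cU X^\sigma\Bigr\rVert\le\frac\epsilon K .
\]
\end{lemma}

\begin{proof}
The matrix $\cU$ has at most $K$ columns, so the first two claims follow from Lemma~\ref{lem:good}(iii). Set
\[
S=\tfrac12\sum_t\sigma_t(Z_t+Z_t^\top),\qquad H=\frac{\cB(y^\sigma)}{1+K^{-4}} .
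\]
Lemma~\ref{lem:good}(ii), Lemma~\ref{lem:graph}(i), and property (a) give $\norm{\cB(y^\sigma)-S}\le2K^{-5}$. The Cotlar--Stein lemma and Lemma~\ref{lem:good}(iii) give $\norm S\le1+K^{-5}$. Therefore $\norm H\le1$ and $\norm{H-S}\le2K^{-4}$. In particular, the matrix $A=A(y^\sigma)=\mu I-\nu H$ belongs to $\cS\cap\Sigma^{\lambda_0,\Lambda_0}$.

By~\eqref{eq:codim}, at most $K^{-12}D$ entries of $w_t$ differ from $1$. Hence $\norm{B_tu-u}\le K^{-6}$ by Lemma~\ref{lem:graph}(iii), which means that
\[
\norm{Z_tv_{t-1}-v_t}\le K^{-6},\qquad\norm{Z_t^\top v_t-v_{t-1}}\le K^{-6}.
\]
All other products of $Z_t$ or $Z_t^\top$ with a column of $\cU$ have norm at most $K^{-12}$. Thus the columns of $H\cU-\cU J_\sigma$ have norm at most $3K^{-4}$, and $\norm{H\cU-\cU J_\sigma}\le K^{-3}$. The identity
\[
A^{-1}\cU-\cU(\mu I-\nu J_\sigma)^{-1}=\nu A^{-1}(H\cU-\cU J_\sigma)(\mu I-\nu J_\sigma)^{-1}
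\]
now shows that $\cs\lambda A^{-1}\cU b$ differs from $\frac{\cs\lambda}{\lambda_0}\cU X^\sigma$ by at most $\cs\kappa K^{-3}$. By~\eqref{eq:input}, it differs from $A^{-1}r$ by at most $\cs K^{-3}$. Since $\cs\kappa\le\epsilon K$, the sum of these errors is at most $\epsilon/K$.
\end{proof}

\section{Depth -- proof of Theorem~\ref{thm:depth}}\label{sec:depth}

We linearize all hidden layers. The output is then affine in the signs $\sigma_t$, whereas the exact solution depends on their products.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Suppose that $\rho^{L+2}\ge6\epsilon/\cs$ and that the claimed bound fails. Then $L+2\le m$ by~\eqref{eq:rho}, and~\eqref{eq:H} holds with $k=L-1$. We use Section~\ref{sec:preps} with $[\lambda_0,\Lambda_0]=[\lambda,\Lambda]$ and fix an outcome in $\cG$.

Consider the four sign vectors for which $\sigma_{L+1}$ and $\sigma_{L+2}$ are arbitrary and all other entries equal $1$. They are admissible. By Lemma~\ref{lem:linear} with $z=0$, the output $\Phi(A(y^\sigma),r)$ is an affine function of $(\sigma_{L+1},\sigma_{L+2})$. Summing over the four vectors and using~\eqref{eq:flip}, we obtain
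\[
\frac14\sum_\sigma\sigma_{L+1}\sigma_{L+2}\,\Phi(A(y^\sigma),r)=0,\qquad
\frac14\sum_\sigma\sigma_{L+1}\sigma_{L+2}\,X^\sigma=X_{\ge L+2}.
\]
By Lemma~\ref{lem:embed}, the error bound of the solver applies to all four inputs, and $\Phi(A(y^\sigma),r)$ is within $(1+K^{-1})\epsilon$ of $\cs\,\cU X^\sigma$. With Lemma~\ref{lem:tail}, this gives
\[
(1+K^{-1})\,\epsilon\ge\cs\norm{\cU X_{\ge L+2}}\ge(1-K^{-3})\frac{\cs\rho^{L+2}}5\ge(1-K^{-3})\,\frac65\,\epsilon ,
\]
which contradicts $K\ge384$.

Finally, let $L\le m-2\sqrt\kappa-3$. Then $\rho^{L+2}\ge\rho^{m-1}\rho^{-2\sqrt\kappa}\ge e^4\epsilon/(4\cs)\ge6\epsilon/\cs$ by~\eqref{eq:params} and~\eqref{eq:rho}.
\end{proof}

\section{Size -- proof of Theorem~\ref{thm:size}}\label{sec:size}

A small network has a narrow layer near its input. We linearize the layers before it and find a change of $A$ that is invisible to the narrow layer but alters the solution.

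\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $j$ be the integer part that appears in the theorem. We may assume $j\ge1$. Then $j\le\min\{m,K\}$ and $\eta/n\ge K^{66j}$. Suppose that $\fN(\Phi)<j\eta/32$.

(a) \emph{A narrow layer.} There is a $k\le\min\{L,j\}-1$ with $N_{k+1}\le\eta/32$. Indeed, if $L>j$, one of the first $j$ hidden layers has this property. If $L\le j$, we take the output layer, which has $n\le\eta/32$ neurons. Since $R\le K^{32}(1+j/32)\le K^{33}$, assumption~\eqref{eq:H} holds. We use Section~\ref{sec:preps} with
\[
[\lambda_0,\Lambda_0]=[2\lambda,\Lambda/2].
\]
From $\kappa\ge16$ we get $\nu\ge3\lambda$ and $|\ln\rho_0|\le8/\sqrt\kappa$. By Lemma~\ref{lem:tail} and the choice of $j$, the number $\chi=\norm{X_{\ge k+1}}$ satisfies
\begin{equation}\label{eq:chi}
\chi^2\ge\frac{\rho_0^{2j}}{25}\ge\frac{2^{18}\beta\epsilon}{25\,\cs}\ge\frac{10^4\beta\epsilon}{\cs}\ge\frac1K .
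\end{equation}
Let $V_*$ consist of all vectors in $V_k$ that are orthogonal to $a_p$ for every $p$ in layer $k+1$. By~\eqref{eq:known}, this space is known at time $k$. By~\eqref{eq:codim} and $N_{k+1}\le D/4$, its dimension is at least $D/2$.

(b) \emph{An invisible direction.} Define
\[
\psi=\sum_tX_t\xi_t,\qquad\zeta=\frac1\chi\sum_{t>k}X_t\xi_t,\qquad z=\Pi_{V_*}q(\zeta,\zeta).
\]
Since $\cU X=\psi\circ u$ and $u_iu_{i'}/\sqrt{d_id_{i'}}=1/(2D)$ on every edge $\{i,i'\}$, we have
\[
\Theta\coloneqq(\cU X)^\top\cB(z)\,\cU X=D^{-1}\ip{z}{q(\psi,\psi)} .
\]
The entries of $\zeta$ are independent with mean $0$ and variance $1$, and they are independent of $(\xi_s)_{s\le k}$. The vector $\psi-\chi\zeta$ is known at time $k$. Conditionally on $(\xi_s)_{s\le k}$, we therefore have
\[
\Ex\,q(\zeta,\zeta)q(\zeta,\zeta)^\top=I,\qquad\Ex\,q(\zeta,\zeta)q(\psi,\psi)^\top=\chi^2I .
\]
The second identity gives $\Ex\,\Theta=\chi^2\,\Ex(\dim V_*)/D\ge\chi^2/2$. Moreover, $|\Theta|\le K^2$ for every outcome, because $\norm\zeta_\infty$ and $\norm\psi_\infty$ are at most $\sqrt K$.

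For $p$ in the layers $1,\dots,k$, we have $\norm{\Pi_{V_*}a_p}\le\omega_p$. The first identity and~\eqref{eq:chaos} thus show that the bounds
\begin{equation}\label{eq:z}
\norm z_\infty\le12\log_2\eta,\qquad|\ip{a_p}z|\le K^2\omega_p\quad\text{for all these }p
\end{equation}
hold outside an event of probability at most $(D+N)\eta^{-6}\le\eta^{-4}$. By~\eqref{eq:sizes} and~\eqref{eq:chi}, we have $2K^2\eta^{-4}<\chi^2/4$. Consequently, there is an outcome in $\cG$ for which~\eqref{eq:z} holds and $\Theta\ge\chi^2/4$. We fix it.

Lemma~\ref{lem:graph}(i) gives $\norm{\cB(z)}\le12\log_2\eta$. Estimating by the Frobenius norm, we also obtain
\[
\norm{\cB(z)}\le\frac{\sqrt2}{d}\norm{q(\zeta,\zeta)}\le\frac1d\sum_{i:\,d_i>0}\zeta_i^2
\le\frac{2D}{d^2}\norm{\zeta\circ u}^2\le\frac{4D}{d^2}\le\frac{128n^2}{\eta},
\]
where we used $\zeta\circ u=\cU X_{\ge k+1}/\chi$. Hence $Y=\cB(z)/(128\beta)$ satisfies $\norm Y\le1$.

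(c) \emph{Two systems with the same output.} Let $A=A(y^{\mathbf 1})$ and $A'=A-\lambda Y$. By Lemma~\ref{lem:embed}, both matrices lie in $\cS\cap\Sigma^{\lambda,\Lambda}$. Further, $A'=A(y^{\mathbf 1}+\vartheta z)$ with $\vartheta=\lambda(1+K^{-4})/(128\beta\nu)\in(0,1)$. By Lemma~\ref{lem:linear}, \eqref{eq:z}, and $z\in V_*$, the inputs $(A,r)$ and $(A',r)$ produce the same pre-activations in layer $k+1$. There are no skip connections, so the outputs agree. It follows that $\norm{(A')^{-1}r-A^{-1}r}\le2\epsilon$.

Let $x=A^{-1}r$. As $A'$ is positive definite,
\[
r^\top(A')^{-1}r\ge2r^\top x-x^\top A'x=r^\top A^{-1}r+\lambda\,x^\top Yx .
\]
With $\norm r\le\cs\lambda$, we conclude that $x^\top Yx\le2\cs\epsilon$. The vector $\bar x=\frac{\cs}2\cU X$ satisfies $\norm{x-\bar x}\le\epsilon/K$ by Lemma~\ref{lem:embed}, and both vectors have norm at most $\cs$. Thus $\bar x^\top Y\bar x\le3\cs\epsilon$. On the other hand, \eqref{eq:chi} gives
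\[
\bar x^\top Y\bar x=\frac{\cs^2\,\Theta}{512\,\beta}\ge\frac{\cs^2\chi^2}{2048\,\beta}>4\cs\epsilon ,
\]
which is a contradiction.
\end{proof}

\section{Constructions -- proof of Theorem~\ref{thm:upper}}\label{sec:upper}

In~\cite{DMU26}, every scalar product is approximated to an accuracy that is polynomially small in $n$. We round the vector coarsely instead and multiply the matrix entries exactly by the rounded values. A continuous network cannot round correctly near a jump. We therefore place the jumps differently in each row, so that at most one entry per column is affected. The resulting error is controlled by the classical logarithmic bound for triangular truncations, cf.~\cite{KP70}. The use of the median of three shifted approximations is taken from~\cite{LSYZ21}.

\begin{lemma}[matrix-vector multiplication]\label{lem:matvec}
Let $\delta\in(0,\frac12]$. The bound $\norm{F(A,x)-Ax}\le\delta$ for all $A\in\cS$ with $\norm A\le1$ and all $\norm x\le1$ is achieved
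\begin{itemize}
\item[(i)] by a network $F$ with one hidden layer and at most $C\eta\,\delta^{-1}\log_2^2(n/\delta)$ weights,
\item[(ii)] by a network $F$ with at most $C(\log_2(1/\delta)+\log_2\log_2n)$ layers, each of which has at most $C\eta$ weights.
\end{itemize}
\end{lemma}

\begin{proof}
(a) \emph{Rounding.} Let $h=\delta/(4\lceil\log_2n\rceil+10)$ and $t_p=e^{-hp}$ for $0\le p\le P$, where $P+1$ is the smallest power of two such that $t_P\le h/\sqrt n$. Then $P\le C\delta^{-1}\log_2^2(n/\delta)$. For each shift $s\in\{1,\dots,3n\}$, we define the thresholds
\[
t_{p,s}=t_p\,e^{hs/(3n+1)}\in(t_p,t_{p-1}),\qquad1\le p\le P .
\]
For a scalar $x\in[0,1]$, let $\pi_s(x)=t_p$, where $p$ is the number of thresholds of shift $s$ that exceed $x$. Choose $\Omega$ so large that the closed intervals of radius $3/\Omega$ around all thresholds are pairwise disjoint and contain none of the points $t_p$. We call these intervals \emph{windows}. The function
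\[
\sw(a,w)=\varrho(a+\Omega w)-\varrho(\Omega w)
\]
always lies between $0$ and $a$. For $|a|\le3$, it equals $a$ if $w\ge3/\Omega$, and it vanishes if $w\le-3/\Omega$.

(b) \emph{Scalar networks.} We give two networks $G_s$ such that $G_s(a,x)=a\,\pi_s(x)$ whenever $|a|\le1$ and $x\in[0,1]$ lies in no window of shift $s$. For (i), we take
\[
G_s(a,x)=t_Pa+\sum_{p=1}^P(t_{p-1}-t_p)\sw(a,x-t_{p,s}).
\]
In the window around $t_{p,s}$, its value lies between $at_p$ and $at_{p-1}$.

For (ii), we use bisection. For $p=(P+1)/2,(P+1)/4,\dots,1$, we put $w=t_{p,s}-x$ and update
\[
(a,x)\leftarrow\bigl(a+(t_p-1)\sw(a,w),\;x+(t_p^{-1}-1)\sw(x,w)\bigr).
\]
Suppose that the initial value $(a_0,x_0)$ has $x_0$ outside the windows of shift $s$. By induction, the state is $(t_{p'}a_0,x_0/t_{p'})$ for some $p'$, with $x_0/t_{p'}\le e^h\le3$. Indeed, $w=(t_{p'+p,s}-x_0)/t_{p'}$ has modulus at least $3/\Omega$, so the update replaces $p'$ by $p'+p$ if $t_{p'+p,s}>x_0$ and does nothing otherwise. The final first component is therefore $a_0\pi_s(x_0)$. This network has $\cO(\log P)$ layers of bounded size.

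(c) \emph{Assembly.} Let $x\in\R^n$ with $x\ge0$ and $\norm x\le1$. For $(i,j)$ in the pattern, we set $f_{ij}=G_{3i}(A_{ij},x_j)$ in case (i). In case (ii), $f_{ij}$ is the median of $G_s(A_{ij},x_j)$ over $s\in\{3i-2,3i-1,3i\}$, which costs a bounded number of further weights. Let $F_+(A,x)_i=\sum_jf_{ij}$.

Let $\underline x_j\le x_j\le\overline x_j$ be two consecutive points $t_p$ enclosing $x_j$. If $x_j<t_P$, we put $\underline x_j=\overline x_j=t_P$ instead. The vector $\Delta=\overline x-\underline x$ satisfies $\norm\Delta\le2h$, and $\norm{\overline x-x}\le3h$. The thresholds increase with $s$, and $x_j$ lies in at most one window. Hence there is a row $i_j\in\{1,\dots,n\}$ such that
\[
f_{ij}=A_{ij}\overline x_j\quad\text{for }i<i_j,\qquad f_{ij}=A_{ij}\underline x_j\quad\text{for }i>i_j,
\]
and $f_{ij}$ lies between these two values for $i=i_j$. Consequently,
\[
F_+(A,x)=A\overline x-\tilde A\Delta+e,\qquad|e_i|\le\sum_{j:\,i_j=i}|A_{ij}|\,\Delta_j ,
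\]
where $\tilde A$ retains the entries of $A$ with $i>i_j$. The rows of $A$ have norm at most $1$, and the sets $\{j:i_j=i\}$ are disjoint. Thus $\norm e\le\norm\Delta$.

To bound $\tilde A$, group the pairs with $i>i_j$ by the leading binary digit in which $i-1$ and $i_j-1$ differ. Each group is a direct sum of submatrices of $A$, one for each common prefix, and has norm at most $1$. Hence $\norm{\tilde A}\le\lceil\log_2n\rceil$, and
\[
\norm{F_+(A,x)-Ax}\le(2\lceil\log_2n\rceil+5)\,h=\delta/2 .
\]
For general $x$, we use $F(A,x)=F_+(A,\varrho(x))-F_+(A,\varrho(-x))$. In case (i), this needs no additional layer, because $G_s(a,\varrho(x))=G_s(a,x)$.
\end{proof}

We combine the lemma with a Chebyshev recurrence, following the approach of~\cite{DMU26}, and with iterative refinement in mixed precision, cf.~\cite[Ch.~12]{Hig02}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) \emph{Chebyshev expansion.} Let $T_t$ and $U_t$ denote the Chebyshev polynomials of the first and second kind. The matrix $B=((\Lambda+\lambda)I-2A)/(\Lambda-\lambda)$ lies in $\cS$ and satisfies $\norm B\le1$. The series of the Poisson kernel gives
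\[
\lambda A^{-1}=\sum_{t\ge0}\alpha_tT_t(B),\qquad\alpha_0=\kappa^{-1/2},\qquad\alpha_t=2\kappa^{-1/2}\rho^t\quad(t\ge1).
\]
Here $\sum_t\alpha_t=1$ and $\sum_{t\ge m}\alpha_t\le2\rho^m\le\epsilon/(2\cs)$. Let $\delta=\epsilon/(2\cs m^2)$. After rescaling, Lemma~\ref{lem:matvec} provides a network $F$ with error at most $\delta$ for vectors of norm at most $2$. We compute
\[
z_0=\frac r{\cs\lambda},\qquad z_1=F(B,z_0),\qquad z_{t+1}=2F(B,z_t)-z_{t-1}
\]
up to $z_{m-1}$ and return $\cs\sum_{t<m}\alpha_tz_t$. As long as the earlier iterates have norm at most $2$, we have $z_t-T_t(B)z_0=\sum_{s<t}U_{t-1-s}(B)e_s$ with local errors $\norm{e_s}\le2\delta$. Since $\norm{U_s(B)}\le s+1$, it follows that
\[
\norm{z_t-T_t(B)z_0}\le\delta\,t(t+1)\le\frac{\epsilon}{2\cs}\qquad\text{for }t<m .
\]
By induction, all iterates have norm at most $2$, and the total error is at most $\epsilon$.

(b) \emph{Proof of (i).} We use Lemma~\ref{lem:matvec}(i). The matrix, two iterates, and the partial sum are passed on by $x=\varrho(x)-\varrho(-x)$, which takes $\cO(\eta)$ neurons per layer. Merging consecutive affine maps leaves $m-1$ hidden layers and gives the bound on $\fN$. If we store each new iterate in a layer of its own, there are at most $2m$ layers, and the bound holds for $\fM$.

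(c) \emph{Proof of (ii).} With Lemma~\ref{lem:matvec}(ii), part (a) gives a solver with at most
\begin{equation}\label{eq:direct}
Cm\bigl(\log_2(\cs m/\epsilon)+\log_2\log_2n\bigr)
\end{equation}
layers of at most $C\eta$ weights each. For $\kappa\ge16$, \eqref{eq:rho} implies $m\ge\sqrt\kappa/2\ge2$, so $\log_2\kappa\le C\log_2m$. This proves the claim if $\epsilon/\cs\ge1/(6\kappa)$.

Otherwise, we rescale to $\Lambda=1$ and set $\theta_p=\frac13(2\kappa)^{-2^p}$, so that $\theta_{p+1}=3\theta_p^2$. We construct networks $\Psi_p$ with $\norm{r-A\Psi_p(A,r)}\le\theta_p$ for $\norm r\le1$. The network $\Psi_0$ is the solver above with scaling constant $\kappa$ and accuracy $\theta_0$. By~\eqref{eq:direct},
\[
\fL(\Psi_0)\le C\sqrt\kappa\,\log_2\kappa\,(\log_2\kappa+\log_2\log_2n).
\]
Given $\Psi_p$, we first compute $x=\Psi_p(A,r)$, which has norm at most $2\kappa$. By a rescaled version of Lemma~\ref{lem:matvec}(ii), we then compute $r'$ with $\norm{r'-(r-Ax)}\le\theta_p^2$. Since $\norm{r'}\le2\theta_p$, we may set
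\[
\Psi_{p+1}(A,r)=x+2\theta_p\,\Psi_p\bigl(A,r'/(2\theta_p)\bigr).
\]
Its residual is at most $3\theta_p^2=\theta_{p+1}$, and
\[
\fL(\Psi_{p+1})\le2\fL(\Psi_p)+C(2^p\log_2\kappa+\log_2\log_2n).
\]
Let $p\ge1$ be minimal with $\theta_p\le\epsilon/\cs$. Then $2^{p-1}\ln(2\kappa)\le\ln(\cs/\epsilon)$, which gives $2^p\sqrt\kappa\log_2\kappa\le Cm$ and $p\le C\log_2m$. Solving the recursion, we find
\[
\fL(\Psi_p)\le2^p\bigl(\fL(\Psi_0)+Cp\log_2\kappa+C\log_2\log_2n\bigr)\le Cm(\log_2m+\log_2\log_2n).
\]
Besides the current operation, a layer carries one copy of $A$ and a bounded number of vectors for each level of the recursion. It thus has at most $C(\eta+pn)$ weights. Finally, $\cs\lambda\,\Psi_p(A,r/(\cs\lambda))$ has error at most $\cs\theta_p\le\epsilon$.
\end{proof}

\section{Possible extensions}\label{sec:ext}

We close with three questions that our arguments leave open.

\subsubsection*{Rows of bounded length}
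The perturbations $g_\ell$ have large entries and small spectral norm, which is possible because of cancellation within long rows. For rows of bounded length, as in low-order finite element methods, Theorems~\ref{thm:depth} and~\ref{thm:size} give no information. Any extension has to take the structure of the graph into account, since $\eta$ alone does not distinguish a mesh from an expander or from many decoupled small blocks.

\subsubsection*{Large condition numbers}
Each layer uses up a factor $R$ of the available range $\sqrt{\eta/n}$. Hence the method reaches at most logarithmically many layers in terms of $n$. It does not decide whether the size $\eta\sqrt\kappa$ is needed for $\kappa\sim n^\gamma$. It also concerns the full class $\cS\cap\Sigma^{\lambda,\Lambda}$ and places no restriction on subclasses with a good pre-conditioner.

\subsubsection*{Remaining gaps}
We do not know whether the factor $\log\log n$ in Corollary~\ref{cor:size} is necessary or whether the exponent $1/(2L)$ in Theorem~\ref{thm:depth} is optimal. If weights are counted instead of neurons in Corollary~\ref{cor:depth}, our results place the depth threshold between $m-2\sqrt\kappa-3$ and $2m$.

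\end{document}
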